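# Controllability Problems for the Heat Equation on a Half-Plane with a Point-Wise Neumann Control Moving along the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control system $w_t=\Delta w$, $w_{x_1}(0,x_2,t)=u(t)\delta(x_2-\gamma(t))$, $x_1>0$, $x_2\in\mathbb R$, $t\in(0,T)$, where $u\in L^\infty(0,T)$ is a control and $\gamma$ is a prescribed law of motion. Fardigola and Khalina showed that a point at rest produces only radial states. We determine which motions remove this obstruction, among all real-analytic laws whose velocity has a finitely valued analytic continuation. Let $T_*$ be the supremum of those $T$ for which $\gamma$, or $e^{ik\gamma}$ with a real $k\ne0$, is algebraic over the field of functions of bounded type in the half-plane $\operatorname{Re}t<T$. The system is approximately controllable in $L^2$ for $T>T_*$, and the closure of its reachable set has infinite codimension for $T<T_*$. The time $T_*$ can be finite and positive, and both outcomes occur at $T=T_*$. For entire laws and $T<T_*$, the closure of the reachable set is identified with the solution space of one explicit equation. Examples show how the criterion works and that the assumption on the velocity cannot be omitted.

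*Key words:* heat equation, approximate controllability, half-plane, moving point-wise control, minimal time, function of bounded type.

## 1. Introduction

This paper deals with the heat equation on a half-plane driven by one point source that travels along the boundary. Much less is known about controllability in unbounded domains than in bounded ones, and the answers are different. For instance, boundary null-controllability fails in a half-space [11].

Fardigola and Khalina studied a point-wise control at a fixed boundary point, for the Dirichlet condition in [5] and for the Neumann condition in [6]. In the Neumann case, they proved that the closure of the set reachable from $0$ is the space of radial functions [6, Theorem 3.13]. So almost all of the state space is inaccessible. It is natural to ask how the point must move to make every state approximately reachable.

Moving point controls have been studied in bounded domains. Khapalov [8, 9] constructed curves that yield controllability. Castro and Zuazua [2] gave sufficient conditions for approximate controllability from an oscillating manifold, combining analyticity in time with eigenfunction expansions. Tracking of moving target points in one dimension is considered in [1]. We know of no earlier criterion that separates the good prescribed motions from the bad ones in a comparably wide class.

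Consider the control system

$$w_t=\Delta w,\qquad x_1>0,\ x_2\in\mathbb R,\ t\in(0,T),\tag{1.1}$$
$$w_{x_1}(0,x_2,t)=u(t)\,\delta(x_2-\gamma(t)),\qquad x_2\in\mathbb R,\ t\in(0,T),\tag{1.2}$$
$$w(\cdot,0)=w^0\in L^2(\mathbb R_+\times\mathbb R),\tag{1.3}$$

where $u\in L^\infty(0,T)$ is a control and $\gamma:[0,+\infty)\to\mathbb R$ is continuous. The case $\gamma=0$ is the system of [6].

Section 2 contains notation and preliminary facts.

In Section 3, the following results are formulated:

1. an exact formula for the minimal time of approximate controllability, for analytic laws with finitely valued velocity (Theorem 3.3);
2. explicit forms of this formula for single-valued laws, entire laws of exponential type, and laws with rational velocity (Corollaries 3.4–3.6);
3. the corresponding result for finitely many points (Corollary 3.7);
4. a description of the closure of the reachable set, for laws that are holomorphic and of bounded type in a half-plane $\operatorname{Re}t<T'$ with $T'>T$ (Theorem 3.8 and Corollary 3.9).

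In Section 4, we study the annihilator of the reachable set as a space of holomorphic functions of two variables. Section 5 is devoted to examples. The results of Section 3 are proved in Section 6.

The answer does not depend on the amplitude of the motion. It depends on the continuation of $\gamma$ to complex times. The laws $t^n$, $e^t$ and $\arctan t$ never give approximate controllability, while $\sin t$, $\ln(1+t)$ and $t+\arctan t$ give it in every time. The bounded analytic law $\arctan t+\sqrt2\arctan(t-1)$ gives it for $T>1$ but not for $T<1$. A positive minimal time for *null*-controllability by a fixed point goes back to Dolecki [4], but approximate controllability by a fixed point does not depend on the time.

In [6], the radial symmetry reduces the problem to one variable. Motion destroys this symmetry, so our method is different. We use analyticity in time, as in [2], and two classical ideas: averaging Jensen's inequality over a set of values, due to Nevanlinna and Frostman (see [12]), and division of Laplace transforms, as in Malgrange's approximation theorem [7, Section 7.3].

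## 2. Notation and preliminary results

Put $\mathbb R_+=(0,+\infty)$, $\mathbb C_+=\{s:\operatorname{Re}s>0\}$ and $\Pi_T=\{t:\operatorname{Re}t<T\}$. Let $\widehat H^0$ be the space of functions in $L^2(\mathbb R^2)$ that are even in $x_1$, and let $\mathscr F$ be the unitary Fourier transform. The letter $C$ denotes various constants.

Set
$$\Omega=\{(\eta,\lambda)\in\mathbb R^2:\lambda>\eta^2\},\qquad \mu=\lambda-\eta^2.$$
Let $E_-$, $E$, $E_1$ be the spaces $L^2(\Omega)$ with the weights $\mu^{-1/2}$, $\mu^{1/2}$, $(1+\mu)^{1/2}$, respectively. Their elements are extended by zero outside $\Omega$. The bilinear form $\iint_\Omega FV\,d\eta\,d\lambda$ identifies $E$ with the dual of $E_-$. The change of variables $\eta=\sigma_2$, $\lambda=|\sigma|^2$ shows that
$$(\Theta f)(\eta,\lambda)=(\mathscr Ff)\big(\sqrt{\lambda-\eta^2},\,\eta\big)$$
defines an isometric isomorphism $\Theta:\widehat H^0\to E_-$.

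For $V\in E$, put
$$(\mathscr LV)(z,s)=\iint_\Omega V(\eta,\lambda)e^{-iz\eta-s\lambda}\,d\eta\,d\lambda,\qquad (z,s)\in\mathbb C\times\mathbb C_+.$$
The operator $\mathscr L$ is injective. We give $\mathbf E=\mathscr LE$ and $\mathbf E_1=\mathscr LE_1$ the norms of $E$ and $E_1$.

**Proposition 2.1.** *Let $v=\mathscr LV\in\mathbf E$. Then:*

*(i) $v$ is holomorphic in $\mathbb C\times\mathbb C_+$, and*
$$|v(z,s)|\le\Big(\frac{\pi}{2\operatorname{Re}s}\Big)^{1/2}\exp\Big(\frac{(\operatorname{Im}z)^2}{4\operatorname{Re}s}\Big)\|v\|_{\mathbf E};$$

*(ii) the functions $v(a,\cdot)$, $a\in\mathbb R$, form a bounded subset of the Hardy space $H^2(\mathbb C_+)$;*

*(iii) the function $v^\flat(z,s)=e^{iz/2-s/4}v(z+is,s)$ belongs to $\mathbf E$.*

*Proof.* Assertion (i) follows from the Cauchy–Schwarz inequality and the formula
$$\iint_\Omega\mu^{-1/2}e^{-iz\eta-s\lambda}\,d\eta\,d\lambda=\frac\pi s\,e^{-z^2/(4s)}.\tag{2.1}$$
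The function $v(a,\cdot)$ is the Laplace transform of $V_a(\lambda)=\int Ve^{-ia\eta}d\eta$. Since $\int_{\eta^2<\lambda}\mu^{-1/2}d\eta=\pi$, we have $\|V_a\|_{L^2(\mathbb R_+)}\le\sqrt\pi\,\|V\|_E$. This gives (ii). Finally, $v^\flat$ is the transform of $V(\eta+\frac12,\lambda+\eta+\frac14)$, and this substitution preserves $\mu$ and the area. ∎

For $\varepsilon>0$, let $\mathcal M_\varepsilon$ be the set of functions $m$ that are holomorphic and $O((1+|s|)^{-2})$ in $\operatorname{Re}s>-2\varepsilon$. Put $\|m\|_\varepsilon=\int|m(-\varepsilon+i\tau)|\,d\tau$. By the inversion formula,
$$m(s)=\int_0^\infty\check m(\nu)e^{-s\nu}d\nu\quad(s\in\mathbb C_+),\qquad|\check m(\nu)|\le\frac{\|m\|_\varepsilon}{2\pi}e^{-\varepsilon\nu}.$$
Multiplication of $\mathscr LV$ by $m(s)$ corresponds to convolution of $V$ with $\check m$ in $\lambda$.

**Proposition 2.2.** *Let $v\in\mathbf E$. Then:*

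*(i) $\|mv\|_{\mathbf E_1}\le C_\varepsilon\|m\|_\varepsilon\|v\|_{\mathbf E}$ for $m\in\mathcal M_\varepsilon$;*

*(ii) $(1+s/N)^{-2}v\to v$ in $\mathbf E$ as $N\to\infty$.*

*Proof.* Fix $\eta$ and use $\mu$ as the variable. The part of $V$ on $\mu<1$ satisfies $\int_0^1|V|\,d\mu\le(2\int|V|^2\mu^{1/2}d\mu)^{1/2}$. Its convolution with $e^{-\varepsilon\nu}$ is at most $e^{\varepsilon(1-\mu)}\int_0^1|V|\,d\mu$. The part on $\mu\ge1$ lies in $E_1$, where translation by $\nu>0$ has norm at most $(1+\nu)^{1/4}$. These two facts give (i).

The operators in (ii) are convolutions with $N^2\nu e^{-N\nu}$. They are bounded on $E$ by (i), and a dilation in $\mu$ shows that their norm does not depend on $N$. They converge to the identity on the dense set $\mathscr D(\Omega)=C_0^\infty(\Omega)$. ∎

Let $\Pi$ be one of the half-planes $\Pi_T$, $\mathbb C_+$. The field $\mathcal N(\Pi)$ of functions of *bounded type* consists of the quotients of bounded holomorphic functions in $\Pi$. We use the following standard facts [10, 12].

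- Holomorphic functions of polynomial growth, and those with real part of constant sign, belong to $\mathcal N(\Pi)$.
- If $0\ne f\in\mathcal N(\Pi)$, then $\ln|f|$ is integrable over $\partial\Pi$ with the weight $(1+\tau^2)^{-1}$, where $\tau$ is the imaginary part of the variable.
- If $f\in\mathcal N(\Pi)$ is holomorphic, then $\ln|f(t)|\le C|t|$ for large $t$ on each ray in $\Pi$ that is not parallel to $\partial\Pi$.

In particular,
$$e^{ks}\in\mathcal N(\mathbb C_+)\iff k\in\mathbb R.\tag{2.2}$$

A function $f$ analytic on a real interval $I\subset\Pi$ is *algebraic over* $\mathcal N(\Pi)$ if $\sum_{j=0}^na_jf^j=0$ on $I$ for some bounded holomorphic functions $a_j$ in $\Pi$ with $a_n\not\equiv0$. Sums, products and quotients of such functions are algebraic.

**Proposition 2.3.** *Let $S$ have no limit points in $\Pi$, and let $f$ be holomorphic in $\Pi\setminus S$.*

*(i) If $f$ is algebraic over $\mathcal N(\Pi)$, then $f\in\mathcal N(\Pi)$.*

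*(ii) If $e^f\in\mathcal N(\Pi)$, then $f$ is holomorphic in $\Pi$ and $f\in\mathcal N(\Pi)$.*

*Proof.* (i) The function $a_nf$ solves a monic equation with bounded coefficients. So it is bounded, and its singularities are removable.

(ii) The function $f'=(e^f)'/e^f$ has at most simple poles, and their residues vanish. Hence $f$ is holomorphic in $\Pi$. Write $e^f=f_1/f_2$ with zero-free $f_j$ and $|f_j|<1$. Then $f=\ln f_1-\ln f_2+\mathrm{const}$, and $\operatorname{Re}\ln f_j<0$. ∎

An analytic function on an interval is *finitely valued* if, for some $d$, its analytic continuations along paths in $\mathbb C$ give at most $d$ germs at each point. We do not require that continuation be possible along every path.

## 3. Problem formulation and main results

As in [6], we pass to the even extensions $W$, $W^0$ of $w$, $w^0$ in $x_1$. We understand (1.1)–(1.3) as the problem
$$W_t=\Delta W-2u(t)\,\delta(x_1)\,\delta(x_2-\gamma(t)),\qquad W(\cdot,0)=W^0\in\widehat H^0.\tag{3.1}$$
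Its solution satisfies $W(\cdot,T)=e^{T\Delta}W^0+\mathcal W_u(\cdot,T)$, where
$$\Theta\mathcal W_u(\cdot,T)=-\frac1\pi\int_0^Te^{-i\gamma(t)\eta-(T-t)\lambda}\,u(t)\,dt.\tag{3.2}$$
The integral converges in $E_-$, since the exponential has norm $(\pi/(2(T-t)))^{1/2}$ by (2.1). Put
$$\mathcal R_T(0)=\{\mathcal W_u(\cdot,T):u\in L^\infty(0,T)\}\subset\widehat H^0.$$
Functions are complex-valued. Since $\gamma$ is real, real controls suffice for real states.

**Definition 3.1.** A state $W^0$ is *approximately controllable* to a state $W^T$ in the time $T$ if $W^T-e^{T\Delta}W^0\in\overline{\mathcal R_T(0)}$. System (3.1) is *approximately controllable* in the time $T$ if $\overline{\mathcal R_T(0)}=\widehat H^0$.

### 3.1. The minimal time of approximate controllability

Our assumption on the law of motion is

**(H)** $\gamma$ is continuous on $[0,+\infty)$, real-analytic on $\mathbb R_+$, and $\gamma'$ is finitely valued.

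It holds for entire, meromorphic and algebraic laws, and for integrals of meromorphic or algebraic velocities, provided that there are no singularities on $[0,+\infty)$.

**Definition 3.2.** A law $\gamma$ is *$T$-degenerate* if $\gamma$, or $e^{ik\gamma}$ for some real $k\ne0$, considered on $(0,T)$, is algebraic over $\mathcal N(\Pi_T)$. Put
$$T_*(\gamma)=\sup\{T>0:\gamma\text{ is }T\text{-degenerate}\}\in[0,+\infty],$$
where $\sup\varnothing=0$.

A $T$-degenerate law is $T'$-degenerate for all $T'\in(0,T)$. Also, $T_*(a\gamma+b)=T_*(\gamma)$ for real $a\ne0$ and $b$.

**Theorem 3.3.** *Let (H) hold and $T>0$.*

*(i) If $\gamma$ is not $T$-degenerate, in particular if $T>T_*(\gamma)$, then system (3.1) is approximately controllable in the time $T$.*

*(ii) If $T<T_*(\gamma)$, then $\overline{\mathcal R_T(0)}$ has infinite codimension in $\widehat H^0$.*

The theorem and the corollaries below are proved in Section 6. The only case left undecided is that of a $T_*$-degenerate law at $T=T_*$. Example 5.3 shows that both outcomes occur at the critical time. Example 5.4 shows that (i) is false without the assumption on $\gamma'$.

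### 3.2. Explicit criteria

**Corollary 3.4.** *Let $\gamma$ extend to a single-valued holomorphic function outside a set with no limit points in $\mathbb C$, and let it have no singularities on $[0,+\infty)$. Then $\gamma$ is $T$-degenerate iff $\gamma\in\mathcal N(\Pi_T)$.*

**Corollary 3.5.** *Let $\gamma$ be an entire function of exponential type and $T>0$. System (3.1) is approximately controllable in the time $T$ iff*
$$\int_{-\infty}^\infty\frac{\ln^+|\gamma(i\tau)|}{1+\tau^2}\,d\tau=\infty.\tag{3.3}$$
*If $\gamma(t)=\sum_jp_j(t)e^{\beta_jt}$ is a finite sum with distinct $\beta_j$ and nonzero polynomials $p_j$, then (3.3) holds iff some $\beta_j$ is not real.*

**Corollary 3.6.** *Let $\gamma'=R$ be a real rational function without poles on $[0,+\infty)$. Then $T_*(\gamma)$ is the supremum of those $T>0$ for which at least one of the following conditions holds:*

*(a) all residues of $R$ in $\Pi_T$ vanish;*

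*(b) $R(\infty)=0$, all poles of $R$ in $\Pi_T$ are simple, and their residues belong to $i\beta\mathbb Q$ for one real $\beta\neq0$.*

The next corollary shows that several points do not help one another.

**Corollary 3.7.** *Let finitely many points with independent controls move by laws $\gamma_l$ satisfying (H). The resulting system is approximately controllable for $T>\min_lT_*(\gamma_l)$, and it is not for $T<\min_lT_*(\gamma_l)$.*

### 3.3. Reachable states before the minimal time

Let $\gamma$ extend to a holomorphic function of bounded type in $\Pi_{T'}$, where $T'>T$. Fix $\varepsilon>0$ with $2\varepsilon<T'-T$. We show in Section 6 that
$$\gamma(T-s)=e^{\kappa s}\,\frac{p(s)}{q(s)},\qquad p,q\in\mathcal M_\varepsilon,\quad\kappa\ge0,\tag{3.4}$$
where $q$ is an outer function in $\operatorname{Re}s>-2\varepsilon$, and $0\in\operatorname{supp}\check p$ if $\kappa>0$. Fix any representation with these properties.

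**Theorem 3.8.** *Under these assumptions, a state $f\in\widehat H^0$ belongs to $\overline{\mathcal R_T(0)}$ iff $F=\Theta f$ satisfies*
$$i\frac{\partial}{\partial\eta}\int_0^\infty\check q(\nu)F(\eta,\lambda+\kappa+\nu)\,d\nu=\int_0^\infty\check p(\nu)F(\eta,\lambda+\nu)\,d\nu\quad\text{in }\mathscr D'(\Omega).\tag{3.5}$$

Together, Theorems 3.3 and 3.8 and Corollary 3.4 determine $\overline{\mathcal R_T(0)}$ for every entire law and every $T\ne T_*(\gamma)$.

**Corollary 3.9.** *If $\gamma$ is a polynomial, then $f\in\overline{\mathcal R_T(0)}$ iff $F=\Theta f$ satisfies*
$$i\,\partial_\eta F=\gamma(T+\partial_\lambda)F\quad\text{in }\mathscr D'(\Omega).\tag{3.6}$$

For $\gamma=0$, equation (3.6) says that $f$ is radial, which is [6, Theorem 3.13]. For a uniform motion $\gamma=ct$ with $c\ne0$, it says that $e^{icT\eta}F$ is a holomorphic function of $\lambda-ic\eta$. For a uniformly accelerated motion, it is an equation of Schrödinger type in which $\eta$ plays the role of time.

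## 4. Properties of the sets $\mathbf A_T$

Put
$$\mathbf A_T=\{v\in\mathbf E:\ v(\gamma(t),T-t)=0\text{ for }0<t<T\}.$$
By (3.2), the annihilator of $\Theta\mathcal R_T(0)$ in $E$ is $\mathscr L^{-1}\mathbf A_T$. Therefore,
$$f\in\overline{\mathcal R_T(0)}\iff\iint_\Omega(\Theta f)\,V\,d\eta\,d\lambda=0\ \text{ whenever }\mathscr LV\in\mathbf A_T.\tag{4.1}$$

First, we construct elements of $\mathbf A_T$.

**Theorem 4.1.** *Let $Q(z,s)=\sum_jb_j(s)z^{n_j}e^{ik_jz}\not\equiv0$ be a finite sum with $b_j\in\mathcal M_\varepsilon$, integers $n_j\ge0$ and real $k_j$. Then $Q\,\mathscr L\phi\in\mathbf E$ for all $\phi$ in an infinite-dimensional subspace of $\mathscr D(\Omega)$. In particular, if $Q(\gamma(t),T-t)=0$ on $(0,T)$, then $\dim\mathbf A_T=\infty$.*

*Proof.* Take $\phi$ supported in the nonempty open set where $\lambda>\eta^2$ and $\lambda>(\eta-k_j)^2$ for all $j$. Then $z^{n_j}e^{ik_jz}\mathscr L\phi$ is the transform of $(-i\partial_\eta)^{n_j}\phi(\eta+k_j,\lambda)\in\mathscr D(\Omega)$. Proposition 2.2 gives $Q\mathscr L\phi\in\mathbf E$. The map $\phi\mapsto Q\mathscr L\phi$ is injective. ∎

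Now we turn to the converse. In Lemmas 4.2–4.4 and Theorem 4.5, we assume that

**(A)** $0\ne v\in\mathbf E$, $g$ is a complex-valued analytic function on an interval $I\subset\mathbb R_+$, $g'$ has at most $d$ germs at each point under continuation, and $v(g(s),s)=0$ on $I$.

We use elementary properties of analytic curves [3]. The graph of $g$ over a connected complex neighbourhood of $I$ lies in an irreducible component $X$ of the set $\{v=0\}\subset\mathbb C\times\mathbb C_+$. The coordinate $s$ is not constant on $X$. Hence the projection $X\to\mathbb C_+$ is open, and the fibres $X_s=\{z:(z,s)\in X\}$ are closed and discrete. Define the group of periods
$$\Lambda=\{c\in\mathbb C:X+(c,0)=X\}.$$
It is discrete, because the fibres are.

**Lemma 4.2.** *Each fibre $X_s$ is a union of at most $d$ cosets of $\Lambda$. The group $\Lambda$ is trivial or cyclic.*

*Proof.* Remove from $X$ its singular points and the critical points of $s$. The removed set is discrete, and the remainder $X'$ is connected. Near each point of $X'$, the curve $X$ is the graph of a germ. By connectedness, all these germs are continuations of $g$.

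Suppose that two germs over the same $s$ have the same derivative, so that they differ by a constant $c$. The irreducible curves $X$ and $X+(c,0)$ then share an open piece. Hence they coincide, and $c\in\Lambda$. This proves the first assertion for all $s$ outside a countable set. If some fibre had $d+1$ points distinct modulo $\Lambda$, then so would all nearby fibres, by openness. So the assertion holds for every $s$.

Suppose that $\Lambda$ is a lattice whose fundamental parallelogram has area $A$. Each nonempty fibre meets this compact parallelogram. Thus the projection of $X$ is closed as well as open, and it equals $\mathbb C_+$. So $v(\cdot,s)$ vanishes on a coset of $\Lambda$ for every $s$. If $v(\cdot,s)\not\equiv0$, then Jensen's formula and Proposition 2.1(i) give
$$\Big(\frac\pi{2A}+o(1)\Big)r^2\le\frac{r^2}{4\operatorname{Re}s}+O(\ln r),\qquad r\to\infty.$$
Hence $v(\cdot,s)\equiv0$ whenever $\operatorname{Re}s>A/(2\pi)$. This contradicts $v\ne0$. ∎

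If $\Lambda=\{0\}$, put $h(z)=z$ and $M=\mathbb C$. If $\Lambda=c\mathbb Z$ with $c\ne0$, put $k=2\pi/c$, $h(z)=e^{ikz}$ and $M=\mathbb C\setminus\{0\}$. At this stage, $k$ may be complex.

**Lemma 4.3.** *There are holomorphic functions $a_0,\dots,a_n$ in $\mathbb C_+$ without common zeros such that*
$$Q(z,s)=\sum_{j=0}^na_j(s)h(z)^j$$
*vanishes on $X$ and $v/Q$ is holomorphic in $\mathbb C\times\mathbb C_+$.*

*Proof.* The set $Y=\{(h(z),s):(z,s)\in X\}$ is a closed analytic curve in $M\times\mathbb C_+$. Its projection is open, and its fibres have at most $d$ points. Let $n\ge1$ be the largest number of points in a fibre, and let $D$ be the set of $s$ where it is attained.

By openness of the projection and maximality of $n$, the set $D$ is open, and the points of $Y_s$ are locally given by continuous functions $\zeta_1(s),\dots,\zeta_n(s)$ on $D$. These functions are holomorphic outside a discrete set, hence holomorphic.

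Let $s_0\in\overline D\cap\mathbb C_+$. Choose $\alpha\in M\setminus Y_{s_0}$. Since $Y$ is closed, there is a disc $B\ni s_0$ such that the functions $\theta_j=1/(\zeta_j-\alpha)$ are bounded in $B\cap D$. Put
$$J=\prod_{j\ne l}(\theta_j-\theta_l)\prod_j\theta_j,$$
with the additional factor $\prod_j(1+\alpha\theta_j)$ if $M=\mathbb C\setminus\{0\}$. The function $J$ is single-valued, holomorphic and zero-free in $B\cap D$.

It tends to zero at each point $s_1\in B\cap\partial D$. Indeed, otherwise the $\zeta_j$ would converge along a sequence to $n$ distinct points of $M$, and we would have $s_1\in D$.

Radó's theorem [3] states that a continuous function which is holomorphic outside its zero set is holomorphic. Thus $J$, extended by zero, is holomorphic in $B$, and $B\setminus D$ is discrete. The symmetric polynomials in the $\theta_j$ are bounded, so they extend holomorphically to $B$. Therefore, the symmetric polynomials in the $\zeta_j$ are meromorphic in $B$.

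It follows that $\overline D\cap\mathbb C_+$ is open, and so it equals $\mathbb C_+$. Moreover, $\mathbb C_+\setminus D$ has no limit points in $\mathbb C_+$, and the coefficients of $\prod_j(\zeta-\zeta_j(s))$ are meromorphic in $\mathbb C_+$. Clearing denominators by the Weierstrass theorem, we obtain the functions $a_j$.

Over $D$, the function $Q$ vanishes exactly on $X$, and $\partial_zQ\ne0$ there. By continuity, $Q=0$ on all of $X$. The quotient $v/Q$ is holomorphic in $\mathbb C\times D$. For $s\notin D$, the zeros of $Q(\cdot,s)$ are discrete. So $v/Q$ is holomorphic outside a discrete subset of $\mathbb C\times\mathbb C_+$, which is removable by the Hartogs theorem. ∎

**Lemma 4.4.** *The function $h\circ g$ is algebraic over $\mathcal N(\mathbb C_+)$.*

*Proof.* Put $G=v/Q$. Choose $s_0$ with $G(\cdot,s_0)\not\equiv0$ and a Möbius map $\varsigma$ of the unit disc onto $\mathbb C_+$ with $\varsigma(0)=s_0$. For $0<r<1$, write
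$$\mathrm M_r\psi=\frac1{2\pi}\int_0^{2\pi}\psi(\varsigma(re^{i\vartheta}))\,d\vartheta.$$
For real $a$, the function $|v(a,\cdot)|^2$ is majorized by the Poisson integral of its boundary values. By Proposition 2.1(ii), $\mathrm M_r\ln|v(a,\cdot)|\le C$ uniformly in $a$ and $r$. Since $\ln|G(a,\cdot)|$ is subharmonic,
$$\mathrm M_r\ln|Q(a,\cdot)|\le C-\ln|G(a,s_0)|.\tag{4.2}$$
The right-hand side is integrable over $a\in[0,1]$.

The function $h$ is analytic and $h'\ne0$ on $[0,1]$. Hence the set $\{a\in[0,1]:|h(a)-b|<\rho\}$ has measure at most $C\rho$, uniformly in $b\in\mathbb C$. As $h$ is also bounded on $[0,1]$, we get
$$\int_0^1\ln|h(a)-b|\,da\ge\ln^+|b|-C,\qquad b\in\mathbb C.$$
The coefficients of a polynomial $c_0\prod_l(\zeta-b_l)$ of degree at most $n$ are bounded by $2^n|c_0|\prod_l\max(1,|b_l|)$. Consequently,
$$\int_0^1\ln|Q(a,s)|\,da\ge\psi(s)-C,\qquad\psi=\ln\max_j|a_j|.$$
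Integrating (4.2) over $[0,1]$, we obtain $\sup_r\mathrm M_r\psi<\infty$.

So the subharmonic function $\psi$ has a harmonic majorant $\operatorname{Re}H$, where $H$ is holomorphic in $\mathbb C_+$. The functions $a_je^{-H}$ are bounded, and $\sum_ja_je^{-H}(h\circ g)^j=0$ on $I$. ∎

**Theorem 4.5.** *Under assumption (A), either $g$ or $e^{ikg}$ with some real $k\ne0$ is algebraic over $\mathcal N(\mathbb C_+)$.*

*Proof.* By Lemma 4.4, it remains to prove that $k$ is real when $\Lambda$ is nontrivial.

The function $v^\flat$ from Proposition 2.1(iii) and the function $g(s)-is$ also satisfy (A). The corresponding curve is the image of $X$ under $(z,s)\mapsto(z-is,s)$, so it has the same group $\Lambda$. By Lemma 4.4, both $e^{ikg}$ and $e^{ik(g-is)}=e^{ikg}e^{ks}$ are algebraic over $\mathcal N(\mathbb C_+)$. Hence so is $e^{ks}$. Proposition 2.3(i) and (2.2) give $k\in\mathbb R$. ∎

Finally, we describe $\mathbf A_T$ in the setting of Subsection 3.3.

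**Theorem 4.6.** *Let the assumptions of Theorem 3.8 hold, and put $Q(z,s)=e^{-\kappa s}q(s)z-p(s)$. Then $\mathbf A_T$ is the closure $\mathbf S$ of $\{Q\mathscr L\phi:\phi\in\mathscr D(\Omega)\}$ in $\mathbf E$.*

*Proof.* Put $g(s)=\gamma(T-s)$, so that $Q=e^{-\kappa s}q\,(z-g)$. Clearly, $\mathbf S\subset\mathbf A_T$. We prove the opposite inclusion in five steps.

*Step 1: two properties of $\mathbf S$.* Let $K\in E_1$ and $\partial_\eta K\in E_1$, where the derivative is taken in $\mathscr D'(\mathbb R^2)$. Cutting off in $\lambda$, translating upwards in $\lambda$ and mollifying, we find $\phi_N\in\mathscr D(\Omega)$ such that $\phi_N\to K$ and $\partial_\eta\phi_N\to\partial_\eta K$ in $E_1$. By Proposition 2.2(i),
$$\omega\in\mathbf E_1,\quad z\omega\in\mathbf E_1\quad\Longrightarrow\quad Q\omega\in\mathbf S.\tag{4.3}$$
Taking $\omega=m\mathscr L\phi$, we also see that $m\mathbf S\subset\mathbf S$ for $m\in\mathcal M_\varepsilon$.

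*Step 2: division.* Let $v=\mathscr LV\in\mathbf A_T$. By Proposition 2.2, we may assume that $v\in\mathbf E_1$, so that $V\in L^2(\Omega)$. Since $v(g(s),s)=0$ throughout $\mathbb C_+$, the function $\chi=v/(z-g(s))$ is holomorphic in $\mathbb C\times\mathbb C_+$. For every $\rho>0$,
$$|\chi(z,s)|^2\le\frac4{\rho^2}\max_{|z'-z|\le\rho}|v(z',s)|^2\le\frac4{\pi\rho^4}\iint_{|z'-z|\le2\rho}|v(z',s)|^2\,dx'\,dy',$$
where $z'=x'+iy'$. The first inequality is obvious if $|z-g(s)|\ge\rho/2$. Otherwise it follows from the maximum principle in the disc $|z'-z|\le\rho$. The second is the sub-mean value inequality.

On $\Omega$, we have $y\eta-\xi\lambda\le y^2/(4\xi)$ for $\xi>0$. So Plancherel's theorem gives
$$\iint|v(x+iy,\xi+i\tau)|^2dx\,d\tau\le4\pi^2e^{y^2/(2\xi)}\|V\|_{L^2}^2.$$
It follows that
$$\iint|\chi(x+iy,\xi+i\tau)|^2dx\,d\tau\le C\rho^{-2}e^{(|y|+2\rho)^2/(2\xi)},$$
where $C$ depends only on $V$.

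A holomorphic function in a tube with a convex base and bounded $L^2$-norms on the real slices is a Fourier–Laplace transform [13, Chapter III, Theorem 2.3]. Applying this on compact parts of the base $\{\xi>0\}$, we obtain a function $K$ on $\mathbb R^2$ such that $\chi=\iint Ke^{-iz\eta-s\lambda}d\eta\,d\lambda$ and
$$\|Ke^{y\eta-\xi\lambda}\|_{L^2(\mathbb R^2)}\le C\rho^{-1}e^{(|y|+2\rho)^2/(4\xi)}.\tag{4.4}$$
Take $y=2b\xi$ and $\rho=1$, and let $\xi\to\infty$. We find that $K=0$ where $\lambda<2b\eta-b^2$. Since $b\in\mathbb R$ is arbitrary, $K$ is supported in $\overline\Omega$.

*Step 3: the support of $K$.* We claim that $K=0$ where $\lambda<\eta^2+\kappa$. Let $\kappa>0$. The identity
$$p\chi=e^{-\kappa s}q\,(z\chi-v)$$
shows that the convolution $\check p*K$ in $\lambda$ vanishes for $\lambda<\eta^2+\kappa$. By Titchmarsh's theorem [14], the left endpoints of supports add under convolution. We apply it for almost every $\eta$ and use $0\in\operatorname{supp}\check p$. The claim follows.

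Put $\omega=e^{\kappa s}\chi$. For $0<\delta<1$, let the subscript $\delta$ denote the substitution $s\mapsto s+\delta$. Then $\omega_\delta$ is the transform of $e^{-\delta\lambda}K(\eta,\lambda+\kappa)$, which is supported in $\overline\Omega$. Use (4.4) with $y=0$, $\xi=\delta/2$, $\rho=\sqrt\delta$, and the inequality $(1+\lambda)^{1/4}e^{-\delta\lambda/2}\le C\delta^{-1/4}$. This gives
$$\|\omega_\delta\|_{\mathbf E_1}\le C\delta^{-3/4}.\tag{4.5}$$

*Step 4: $q^2v\in\mathbf S$.* Since $Q\omega=qv$, we have
$$e^{-\kappa(s+\delta)}\,z\,q_\delta\omega_\delta=q_\delta v_\delta+p_\delta\omega_\delta\in\mathbf E_1.\tag{4.6}$$
Thus $zq_\delta\omega_\delta$ is the transform of a distribution that is supported in $\overline\Omega$ and whose translate by $\kappa$ lies in $E_1$. Hence $zq_\delta\omega_\delta\in\mathbf E_1$. By (4.3) and (4.6),
$$\mathbf S\ni Q\,q_\delta\omega_\delta=e^{\kappa\delta}qq_\delta v_\delta+\big(e^{\kappa\delta}qp_\delta-pq_\delta\big)\omega_\delta.$$
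Cauchy's estimates give $\|e^{\kappa\delta}qp_\delta-pq_\delta\|_\varepsilon=O(\delta)$. By (4.5) and Proposition 2.2(i), the last term is $O(\delta^{1/4})$ in $\mathbf E$. The first term tends to $q^2v$ as $\delta\to0$. So $q^2v\in\mathbf S$.

*Step 5: removal of $q^2$.* Let $r_N$ be the outer function in $\operatorname{Re}s>-2\varepsilon$ with boundary modulus $\min(N,|q|^{-2})$, normalized by $r_N(1)q(1)^2>0$. Since $q$ is outer, $|r_Nq^2|\le1$ and $r_Nq^2\to1$ pointwise.

Let $m\in\mathcal M_\varepsilon$. Then $mr_N\in\mathcal M_\varepsilon$, so $mr_Nq^2v\in\mathbf S$ by Step 1. By dominated convergence, $\|mr_Nq^2-m\|_\varepsilon\to0$. Hence $mv\in\mathbf S$. Proposition 2.2(ii) now gives $v\in\mathbf S$. ∎

## 5. Examples

Throughout this section, $T_0>0$.

**Example 5.1.** The laws $t^n$, $e^t$, $\tanh t$ and $\sqrt{1+t^2}$ are algebraic over every field $\mathcal N(\Pi_T)$. So they never give approximate controllability. By Corollaries 3.4 and 3.5, the laws $e^{-t^2}$ and $a\sin bt$ with $ab\ne0$ give it in every time, however small $a$ and $b$ are.

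**Example 5.2.** By Corollary 3.6,
$$T_*(\arctan t)=\infty,\qquad T_*(\ln(1+t))=T_*(t+\arctan t)=0.$$
Now let $\gamma(t)=\arctan t+c\arctan(t-T_0)$. The residues of $\gamma'$ are $\mp i/2$ at $\pm i$ and $\mp ic/2$ at $T_0\pm i$. Hence $T_*(\gamma)=\infty$ for rational $c$, and $T_*(\gamma)=T_0$ for irrational $c$.

**Example 5.3 (the critical time).** The law $\gamma(t)=\exp\big(1/(1+(t-T_0)^2)\big)$ is bounded in $\Pi_T$ for $T<T_0$. It does not belong to $\mathcal N(\Pi_{T_0})$, because $\ln|\gamma(T_0+i\tau)|=1/(1-\tau^2)$ is not locally integrable. By Theorem 3.3 and Corollary 3.4, the system is approximately controllable iff $T\ge T_0$.

For $\gamma(t)=\ln(1+(t-T_0)^2)$, Corollary 3.6 gives $T_*=T_0$. Put
$$q=(1+s^2)(1+s)^{-4},\qquad p=q\ln(1+s^2).$$
The functions $p,q,p',q'$ lie in $H^2(\mathbb C_+)$. So $p$ and $q$ are Laplace transforms of functions that are square integrable with the weight $(1+\nu)^2$. Therefore, $(qz-p)\mathscr L\phi\in\mathbf A_{T_0}$ for all $\phi\in\mathscr D(\Omega)$. In this case, the system is approximately controllable iff $T>T_0$.

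**Example 5.4 (the assumption on the velocity).** Let $\gamma(t)=(T_0-t)\ln(1+t)$. A circuit around $t=-1$ adds $2\pi i(T_0-t)$ to $\gamma$. So $\gamma'$, $\gamma$ and all $e^{ik\gamma}$ with $k\ne0$ have infinitely many branches in every $\Pi_T$. In particular, $\gamma$ is not $T$-degenerate for any $T$.

Nevertheless, the system is not approximately controllable for $T<T_0$. Put $c=T_0-T$. By (2.1), the functions
$$G_a(z,s)=\frac1{s+c}\exp\Big(-\frac{(z-a)^2}{4(s+c)}\Big),\qquad a\in\mathbb R,$$
belong to $\mathbf E$. By Proposition 2.2, so does
$$\frac{e^{1/(s+c)}G_2-(1+T-s)G_0}{(s+c)^3}=\frac{G_0}{(s+c)^3}\Big(e^{z/(s+c)}-(1+T-s)\Big).$$
This is a nonzero element of $\mathbf A_T$.

## 6. Proofs of theorems and auxiliary statements

*Proof of Theorem 3.3.* (i) Suppose that the system is not approximately controllable. By (4.1), there is a nonzero $v\in\mathbf A_T$. Then (A) holds with $g(s)=\gamma(T-s)$ and $I=(0,T)$. The map $s\mapsto T-s$ takes $\mathbb C_+$ onto $\Pi_T$. By Theorem 4.5, $\gamma$ is $T$-degenerate.

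(ii) Choose $T'>T$ such that $\gamma$ is $T'$-degenerate. Then $\sum_ja_j(t)h(\gamma(t))^j=0$ on $(0,T')$, where the $a_j$ are bounded and holomorphic in $\Pi_{T'}$, and $h(z)=z$ or $h(z)=e^{ikz}$ with real $k\neq0$. Put $2\varepsilon=T'-T$ and
$$Q(z,s)=(s+2\varepsilon+1)^{-2}\sum_ja_j(T-s)h(z)^j.\tag{6.1}$$
Theorem 4.1 gives $\dim\mathbf A_T=\infty$. It remains to apply (4.1). ∎

*Proof of Corollary 3.4.* If $\gamma$ is algebraic over $\mathcal N(\Pi_T)$, apply Proposition 2.3(i). If $e^{ik\gamma}$ is algebraic, apply Proposition 2.3(i) and then (ii). In both cases, $\gamma\in\mathcal N(\Pi_T)$. The converse is obvious. ∎

*Proof of Corollary 3.5.* We use two facts from the theory of the Cartwright class [10, Lecture 16]. First, an entire function of exponential type has a finite logarithmic integral over a line iff it is of bounded type in both half-planes bounded by that line. Second, in this case its indicator vanishes in both directions of the line.

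If (3.3) holds, then $\gamma\notin\mathcal N(\Pi_0)$. So $\gamma\notin\mathcal N(\Pi_T)$, and Corollary 3.4 and Theorem 3.3(i) apply.

If (3.3) fails, then $\gamma$ is of bounded type in $\operatorname{Re}t>0$, and hence in $\operatorname{Re}t>T$ for each $T>0$. So its logarithmic integral over $\operatorname{Re}t=T$ is finite, and $\gamma\in\mathcal N(\Pi_T)$. Thus $T_*(\gamma)=\infty$.

The indicator of $\sum_jp_je^{\beta_jt}$ is $\max_j\operatorname{Re}(\beta_je^{i\vartheta})$. If (3.3) fails, it vanishes at $\vartheta=\pm\pi/2$, so all $\beta_j$ are real. Conversely, if all $\beta_j$ are real, then $\gamma(i\tau)$ has at most polynomial growth, and (3.3) fails. ∎

*Proof of Corollary 3.6.* Write $\gamma=R_0+\sum_jr_j\ln(t-t_j)$, where $R_0$ is rational and $r_j$ is the residue of $R$ at $t_j$. If $t_j\notin\Pi_T$, then $\ln(t-t_j)$ and all complex powers of $t-t_j$ belong to $\mathcal N(\Pi_T)$.

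If (a) holds, then $\gamma\in\mathcal N(\Pi_T)$. If (b) holds, choose a real $k\ne0$ such that $ikr_j\in\mathbb Z$ for all $t_j\in\Pi_T$. The function $R_0$ is bounded in $\Pi_{T'}$ for each $T'<T$. Hence $e^{ik\gamma}\in\mathcal N(\Pi_{T'})$. In both cases, $T_*(\gamma)\ge T$.

Conversely, let $\gamma$ be $T$-degenerate. A function that is algebraic over $\mathcal N(\Pi_T)$ has finitely many branches in $\Pi_T$. If this function is $\gamma$, then (a) follows.

If it is $e^{ik\gamma}$, then $ikr_j\in\mathbb Q$ for $t_j\in\Pi_T$. Replacing $k$ by an integer multiple, we may assume that these numbers are integers. Proposition 2.3(i) gives $e^{ik\gamma}\in\mathcal N(\Pi_T)$, and so $e^{ikR_0}\in\mathcal N(\Pi_T)$. By Proposition 2.3(ii), $R_0$ has no poles in $\Pi_T$. Thus the poles of $R$ there are simple.

It remains to exclude the case $R_0\sim ct^n$ at infinity, where $n\ge1$ and $c\ne0$ is real. If $n=1$, the logarithmic integral of $e^{ikR_0}$ over a vertical line in $\Pi_T$ diverges. If $n\ge2$, then $\ln|e^{ikR_0}|$ grows like $|t|^n$ on some non-vertical ray in $\Pi_T$. Both are impossible. Hence $R(\infty)=0$, and (b) holds. ∎

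*Proof of Corollary 3.7.* The reachable set is the sum of the reachable sets of the individual points. So its annihilator is the intersection of the corresponding spaces $\mathbf A_T$. If $T>\min_lT_*(\gamma_l)$, one of these spaces is trivial. If $T<\min_lT_*(\gamma_l)$, take the product of the functions (6.1) over all $l$. It vanishes on all the curves $(\gamma_l(t),T-t)$, and Theorem 4.1 shows that the intersection is infinite-dimensional. ∎

*Proof of Theorem 3.8.* We first justify (3.4). Put $g(s)=\gamma(T-s)$. If $g\equiv0$, take $p=0$, $\kappa=0$ and $q=(s+2\varepsilon+1)^{-2}$.

Otherwise, $g$ is of bounded type in $\operatorname{Re}s>-2\varepsilon$ and is holomorphic across the boundary line. Its canonical factorization [10] is therefore $g=e^{\beta s}BO$, where $\beta$ is real, $B$ is a Blaschke product and $O$ is outer. Let $\kappa=\max(\beta,0)$, let $q$ be the outer function with boundary modulus $\min(1,|O|^{-1})\,|s+2\varepsilon+1|^{-2}$, and put $p=e^{-\kappa s}qg$. Then $p,q\in\mathcal M_\varepsilon$. If $\kappa>0$, then $p=BOq$ has no exponential factor, and so $0\in\operatorname{supp}\check p$.

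Now let $\phi\in\mathscr D(\Omega)$, and let $Q$ be as in Theorem 4.6. Then $Q\mathscr L\phi$ is the transform of
$$V_\phi(\eta,\lambda)=-i\int_0^\infty\check q(\nu)\,\partial_\eta\phi(\eta,\lambda-\kappa-\nu)\,d\nu-\int_0^\infty\check p(\nu)\,\phi(\eta,\lambda-\nu)\,d\nu.$$
Equation (3.5) means exactly that $\iint_\Omega FV_\phi\,d\eta\,d\lambda=0$ for all such $\phi$. By Theorem 4.6 and (4.1), this is equivalent to $f\in\overline{\mathcal R_T(0)}$. ∎

*Proof of Corollary 3.9.* Each exponential in (3.2) solves (3.6), and convergence in $E_-$ implies convergence in $\mathscr D'(\Omega)$. So (3.6) is necessary.

Conversely, let $n$ be an integer with $n\ge\max(\deg\gamma,0)$. In (3.4), take $\kappa=0$, $q=(s+2\varepsilon+1)^{-n-2}$ and $p(s)=q(s)\gamma(T-s)$. If (3.6) holds, then $F$ annihilates the functions $\mathscr L^{-1}\big((z-\gamma(T-s))\mathscr L\phi\big)$, $\phi\in\mathscr D(\Omega)$. This family is invariant under upward translations in $\lambda$. Integrating the translates against $\check q$, we see that $F$ annihilates every $V_\phi$. So (3.5) holds, and Theorem 3.8 applies. ∎

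## References

1. J. Apraiz, J.A. Bárcena-Petisco, and J. Muñoz-Matute, *Tracking controllability on moving targets for parabolic equations*, arXiv:2603.28449.
2. C. Castro and E. Zuazua, *Unique continuation and control for the heat equation from an oscillating lower dimensional manifold*, SIAM J. Control Optim. **43** (2004/05), 1400–1434.
3. E.M. Chirka, *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.
4. S. Dolecki, *Observability for the one-dimensional heat equation*, Studia Math. **48** (1973), 291–305.
5. L. Fardigola and K. Khalina, *Controllability problems for the heat equation in a half-plane controlled by the Dirichlet boundary condition with a point-wise control*, J. Math. Phys. Anal. Geom. **18** (2022), 75–104.
6. L. Fardigola and K. Khalina, *Controllability problems for the heat equation on a half-plane controlled by the Neumann boundary condition with a point-wise control*, arXiv:2409.10169.
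7. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.
8. A. Khapalov, *Mobile point controls versus locally distributed ones for the controllability of the semilinear parabolic equation*, SIAM J. Control Optim. **40** (2001), 231–252.
9. A.Y. Khapalov, *Mobile Point Sensors and Actuators in the Controllability Theory of Partial Differential Equations*, Springer, Cham, 2017.
10. B.Ya. Levin, *Lectures on Entire Functions*, Amer. Math. Soc., Providence, RI, 1996.
11. S. Micu and E. Zuazua, *On the lack of null-controllability of the heat equation on the half space*, Port. Math. **58** (2001), 1–24.
12. R. Nevanlinna, *Analytic Functions*, Springer, Berlin, 1970.
13. E.M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton Univ. Press, Princeton, NJ, 1971.
14. E.C. Titchmarsh, *The zeros of certain integral functions*, Proc. London Math. Soc. (2) **25** (1926), 283–302.
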